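\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{problem}{\bf Problem}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Polylogarithmic error bounds for leaderless bearing-constrained formations with disturbances, noise and bounded speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how accurately a large leaderless formation can satisfy its bearing constraints. The agents are sampled single integrators with speed limit $U$, disturbances bounded by $\beta$, and measurement errors bounded by $\epsilon$. They know these bounds, share a clock, and send one message to each neighbor per sampling period $h$. For every connected graph, every target in any dimension, and every fixed ratio $U/\beta>1$, we construct a distributed adaptive law that measures the transverse offsets of the edges and brings all of them below $O(L^4(\epsilon+L\beta h))$ from any initial state. Here $L$ is logarithmic in the number of agents, in a known bound on the conditioning of the framework, and in $\epsilon/(\beta h)$. The condition $U>\beta$ is necessary. On triangulated strips with fast enough sampling, the error of every deterministic speed-limited controller grows at least logarithmically with the size, and that of linear time-invariant controllers and memoryless edge-force laws grows at least polynomially. For small noise, sampling period and initial error, we also give a collision-free version that uses bearing measurements. It needs either one range measurement, or a bounded accumulated scale drift and three times the speed.
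\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ormation} control aims to hold a team of vehicles in a prescribed geometric pattern using measurements between neighbors \cite{Oh}. Much of its appeal is that local interactions should continue to work when the team becomes large. Whether they do depends on how disturbances and sensing errors are amplified by the network.

Bearing constraints are attractive because a camera measures directions more accurately than distances. Bearing rigidity theory describes when they determine a shape and provides laws that stabilize it \cite{ZZ}. Disturbances have been treated by robust and adaptive designs, for example in \cite{Bae,Song}. Trinh \emph{et al.} \cite{Trinh} recently considered leaderless single integrators. They attach an increasing adaptive gain to every edge and reject the matched disturbance by a sliding mode, assuming exact measurements and no input limit. For their smooth laws with fixed parameters, the ultimate bound worsens with the number of edges and with the inverse of the rigidity eigenvalue. Inconsistent measurements are known to distort and move rigid formations \cite{Mou,Geo}, and the size dependence of linear consensus under random noise is studied in \cite{Bamieh,JO}.

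The difficulty arises when disturbances, noise and a speed limit are present together. An error $\epsilon$ on each edge can imitate a deformation of size $\Gamma\epsilon$, where the condition number $\Gamma$ of the framework may grow like a power of the number $n$ of agents. A controller that removes such deformations quickly exceeds the speed limit. One that acts slowly lets the disturbances pull neighbors apart.

For scalar difference constraints, this conflict is resolved by gradient clock synchronization. The error between neighbors must grow with the diameter of the network \cite{FL}, and its optimal growth is logarithmic \cite{LLW}; see \cite{Lenzen} for recent refinements. Those algorithms rely on a maximum principle: an agent whose offset is extremal can safely move toward the others. They can be applied coordinatewise when whole displacements are measured accurately. A bearing constraint involves only a projection of the displacement, which varies from edge to edge, and the maximum principle is lost. We know of no earlier subpolynomial bound for general bearing frameworks under a speed limit independent of $n$.

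This paper shows that polylogarithmic accuracy does not require a maximum principle. Theorem~\ref{thm:main} treats arbitrary matrix-weighted constraints and any speed limit $U$ above the disturbance bound $\beta$. For fixed $U/\beta$ and sampling period $\epsilon/\beta$, every constraint error is ultimately $O(\epsilon\log^5(n\Gamma))$. Consequently, on every framework and in every seminorm of the shape error, the law is within a factor $O(\log^5(n\Gamma))$ of the best deterministic centralized controller with unlimited speed. Theorem~\ref{thm:bearing} gives a local, small-noise version for bearing measurements. Theorem~\ref{thm:lower} shows on triangulated strips that one logarithm is unavoidable. It also shows that linear time-invariant laws, and the displacement-based laws of \cite{Trinh} with frozen gains, incur a power of $n$. Unlike \cite{Trinh}, we use communication between neighbors and a known bound $\beta$.

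The design borrows from several sources. Its estimator is the diagonally scaled primal--dual iteration of \cite{CP,PC}, analyzed with the quadratic form of \cite{HY}, to which we add increasing edge gains in the spirit of \cite{Trinh}. The resulting convergence rate was first obtained by Sherman with a different method \cite{Sherman,JT}. The sliding-mode term uses Blackwell's approachability argument with an exponential potential \cite{Blackwell,CBL}, on dyadic time windows as in \cite{DGS}. The corrections are organized like the binary counters of \cite{DNPR,CSS}. The new step is to bias the disturbance estimates so that a single input of size $\beta$ cancels them, on average, at all time scales simultaneously. This removes the need to reserve a speed $\beta$ for each scale.

Section~\ref{sec:2} states the problems. Sections~\ref{sec:3} and~\ref{sec:4} treat offset measurements and bearing measurements. Section~\ref{sec:5} gives an example with lower bounds, and Section~\ref{sec:6} concludes.

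\section{Problem formulation}\label{sec:2}
\subsection{Bearing rigidity and conditioning}
Let $\mc G$ be a connected simple undirected graph with $n\ge2$ vertices and $m$ edges, each oriented arbitrarily. A configuration is $\m p=(\m p_1,\dots,\m p_n)\in\mathbb R^{dn}$. For an edge $k=(i,j)$, let $\m z_k=\m p_j-\m p_i$ and $\m g_k=\m z_k/\|\m z_k\|$. Starred symbols refer to a target $\m p^*$ with distinct points. For a vector made of vertex or edge blocks, $\|\cdot\|_\infty$ is the maximum and $\|\cdot\|_1$ the sum of the Euclidean norms of the blocks.

Given matrices $\m A_k$ of operator norm at most one, not all zero, define $\m R$ by its edge blocks
\[
\m R_k\m x=\m A_k(\m x_j-\m x_i),\qquad k=(i,j).
\]
Then $\|\m R\m x\|_\infty\le2\|\m x\|_\infty$. Bearing constraints correspond to $\m A_k=\m P_k\triangleq\m I_d-\m g_k^*(\m g_k^*)^\top$. In that case $\m R_k\m p$ is the \emph{transverse offset} of edge $k$ from its desired line, and $\m R^\top\m R$ is the bearing Laplacian. The target is infinitesimally bearing rigid if $\ker\m R$ is spanned by the translations and $\m p^*$ \cite{ZZ}. Section~\ref{sec:3} allows arbitrary $\m A_k$ and does not assume rigidity.

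Throughout, $\Gamma\ge1$ is a known number such that
\begin{equation}\label{eq:Gamma}
\min_{\m x'\in\m x+\ker\m R}\|\m x'\|_\infty\le\Gamma\|\m R\m x\|_\infty\quad\text{for all }\m x.
\end{equation}
If $\lambda$ is the smallest nonzero eigenvalue of $\m R^\top\m R$, orthogonal projection shows that $\Gamma=\max\{1,\sqrt{m/\lambda}\}$ is valid.

\subsection{Problem formulation}
The agents obey $\dot{\m p}_i=\m u_i+\m d_i$ with $\|\m d_i\|\le\beta$, and inputs are held for periods of length $h$. Writing $\m d(t)$ for the mean disturbance in period $t=0,1,\dots$, we consider
\begin{subequations}\label{eq:model}
\begin{align}
\m p(t+1)&=\m p(t)+h\big(\m u(t)+\m d(t)\big),\\
\m y(t)&=\m R\m p(t)+\bm\nu(t).
\end{align}
\end{subequations}
The sequences $\m d,\bm\nu$ are \emph{admissible} if $\|\m d(t)\|_\infty\le\beta$ and $\|\bm\nu(t)\|_\infty\le\epsilon$ for all $t$, where $\beta,\epsilon>0$. Nothing else is assumed about them.

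A \emph{controller} is a deterministic causal map from $\m y$ to $\m u$. It is \emph{distributed} if, in each period, every agent reads the measurements of its own edges, sends one message to each neighbor, and then chooses its input. Both ends of an edge use the same reading, which can be included in the message. The agents share the clock and the design constants. Errors are evaluated at sampling instants; within a period, $\m R_k\m p$ changes by at most $2(U+\beta)h$ if the speeds are at most $U$.

\begin{problem}\label{pr:1}
Find a distributed controller with $\|\m u(t)\|_\infty\le U$ and a number $\Lambda$, as small as possible, such that $\|\m R\m p(t)\|_\infty\le\Lambda$ after a finite time, for every initial state and all admissible $\m d,\bm\nu$.
\end{problem}

\begin{problem}\label{pr:2}
Starting near the target, keep the bearing errors small and avoid collisions when the edges measure noisy bearings in place of offsets.
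\end{problem}

Problem~\ref{pr:1} has no solution if $U\le\beta$, because $\m d=-\m u$ then freezes any initial state. From now on, $U>\beta$.

\section{Adaptive bearing-based formation control with bounded speed}\label{sec:3}
This section solves Problem~\ref{pr:1}. We define the law, analyze its parts, and then prove the error bound. Except in the statements of Theorem~\ref{thm:main} and the results after it, speeds are measured in units of $\beta$ and lengths in units of $\beta h$. Thus $\beta=h=1$, and the noise bound is $\bar\epsilon=\epsilon/(\beta h)$.

\subsection{Proposed control law}
Let $\delta=\min\{1,U/\beta-1\}$, and let $L$ be the least positive integer with
\begin{equation}\label{eq:L}
2^L\ge 800\,n^2\Gamma L\kappa/\delta,\qquad\kappa\triangleq4\bar\epsilon+60L.
\end{equation}
Then $L=O(\log(n\Gamma(1+\bar\epsilon)/\delta))$. Put
\[
\theta=\frac{42L^2}{\delta},\quad
\sigma=\Big\lceil\frac{68\theta^2}{L}\Big\rceil,\quad
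T=\sigma2^L,\quad\Delta=5L\sigma\kappa .
\]
These choices give $L\ge6$, $\max\{m,4n,\theta\}\le2^L$ and $\theta/\sigma\le1/68$. The input is
\begin{equation}\label{eq:law}
\m u=\m v+\m c+\m r,
\end{equation}
where $\m v$ is a sliding-mode term, $\m c$ is a multiscale correction, and $\m r$ is a slow feedback. All three use the following estimator.

\emph{1) Adaptive estimator.} Let ${\rm sat}_\rho$ be the projection onto the Euclidean ball of radius $\rho$, and let ${\rm dz}_\rho(\m x)=\m x-{\rm sat}_\rho(\m x)$. The routine $\mathsf E(\m b,\rho,\bm\psi,N)$ takes edge data $\m b$, a tolerance $\rho$ and a vertex bias $\bm\psi$. Starting from $\m w=\m0$, $\m f=\m0$ and $\gamma_k=1$, it repeats $N$ times
\begin{subequations}\label{eq:est}
\begin{align}
\m w_i^+&={\rm sat}_1\Big(\m w_i-\frac{\bm\psi_i+(\m R^\top\m f)_i}{4\sum_{k\ni i}\gamma_k}\Big),\label{eq:estw}\\
\m f_k^+&={\rm dz}_{\gamma_k\rho}\big(\m f_k+\gamma_k(\m R_k(2\m w^+-\m w)-\m b_k)\big),\label{eq:estf}\\
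\gamma_k^+&=\max\{\gamma_k,\|\m f_k^+\|/6\}.\label{eq:estg}
\end{align}
\end{subequations}
It returns the mean of the $N$ iterates $\m w^+$. Both ends of edge $k$ store $\m f_k$ and $\gamma_k$, so an iteration takes one period.

\emph{2) Sliding-mode term.} For $l=0,\dots,L$, the \emph{windows} of level $l$ are the intervals $[j2^l,(j+1)2^l)$, $j\ge0$. Let $I_l(t)$ be the one containing $t$. The windows of the same level before and after $I$ are $I^-$ and $I^+$. We write $\m u_I,\m v_I,\m d_I$ for means over $I$. Define
\[
\phi(\m x)=\cosh(\theta\|\m x\|),\qquad\Phi(\m a)=\textstyle\sum_i\phi(\m a_i).
\]
For the first window of each level, set $\m a_{I^-}=\m a_I=\m0$. For each window $I=[t,t+N)$, compute
\begin{subequations}\label{eq:win}
\begin{align}
\bm\psi_I&=\nabla\Phi(\m a_{I^-}),\\
\m b_I&=(\m y(t+N)-\m y(t))/N-\m R\m u_I,\label{eq:data}\\
\hat{\m d}_I&=\mathsf E(\m b_I,2\bar\epsilon/N,\bm\psi_I,N),\\
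\m a_{I^+}&=\m a_I+(\m v_I+\hat{\m d}_I-\m a_I)/\sigma.\label{eq:filter}
\end{align}
\end{subequations}
The estimator for $I$ runs during $I^+$. Hence $\m a_{I^+}$ is known when $I^+$ ends, and $\bm\psi_I$ is known when $I$ begins. Set
\begin{equation}\label{eq:v}
\m v_i(t)=-\frac{\bm\xi_i(t)}{\|\bm\xi_i(t)\|},\qquad
\bm\xi(t)=\sum_{l=0}^L2^{-l}\bm\psi_{I_l(t)},
\end{equation}
with $\m v_i=\m0$ when $\bm\xi_i=\m0$.

\emph{3) Multiscale correction.} The \emph{blocks} of level $l$ are the intervals $[j\sigma2^l,(j+1)\sigma2^l)$, $j\ge0$. A block $J$ of level $l$ has length $|J|$, ends at time $t_J$, and consists of $\sigma$ windows of level $l$. Summing over these windows, let
\[
\m W_J=2^l\sum_{I}(\m v_I+\hat{\m d}_I),\qquad
\m X_J=2^l\sum_{I}(\m v_I+\m d_I).
\]
The estimate $\m W_J$ of the unknown displacement $\m X_J$ is available by time $t_J+|J|$. During $[t_J+|J|,t_J+2|J|)$, block $J$ contributes
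\begin{equation}\label{eq:c}
-(\m W_J-\m W_{J'}-\m W_{J''})/|J|
\end{equation}
to $\m c$. Here $J',J''$ are the two halves of $J$, and their terms are omitted at level $0$. Thus the corrections made for two halves are gradually replaced by one correction for the whole block.

\emph{4) Slow feedback.} The blocks of level $L$ are the \emph{epochs} $J_q=[qT,(q+1)T)$. In the first quarter of $J_q$, the agents compute
\[
G=\Gamma\big(\|\m y(qT)\|_\infty+2\Delta\big)
\]
by repeatedly taking maxima over neighbors, which needs at most $n$ periods. In the second quarter they compute
\[
\bar{\m w}=\mathsf E(\m y(qT)/G,\,2\Delta/G,\,\m0,\,T/4).
\]
They use $\m r=\m0$ in the first half of $J_q$ and $\m r=-\min\{2G/T,\delta/2\}\bar{\m w}$ in the second half.

At most $L+2$ estimators run at a time, so the law is distributed and each message has $O(dL)$ real numbers. We also consider a \emph{reduced law}, in which $\sigma=1$, $\m v=\m0$ and $\bm\psi_I=\m0$, with $T$ and $\Delta$ changed accordingly.

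\subsection{Effects of the adaptive gains and the sliding-mode term}
The first lemma gives two guarantees. The estimate fits every edge, at a rate independent of $\Gamma$. It also errs on a prescribed side of the truth, up to a small additive term.

\begin{lemma}\label{lem:est}
Let $\bar{\m w}=\mathsf E(\m b,\rho,\bm\psi,N)$. Then $\|\bar{\m w}\|_\infty\le1$. For every $\m w^*$ with $\|\m w^*\|_\infty\le1$ and $\|\m R\m w^*-\m b\|_\infty\le\rho$,
\begin{align}
\ip{\bm\psi}{\bar{\m w}-\m w^*}&\le4m/N,\label{eq:side}\\
\|\m R(\bar{\m w}-\m w^*)\|_\infty&\le2\rho+\frac{8+12\ln(m+N\|\bm\psi\|_1)}{N}.\label{eq:fit}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:estw}. Let $\m e=\m w-\m w^*$, and define
\begin{align*}
Q_\gamma(\m e,\m f)=\sum_{k=(i,j)}\Big(&2\gamma_k(\|\m e_i\|^2+\|\m e_j\|^2)\\
&+\frac{\|\m f_k\|^2}{2\gamma_k}-\ip{\m f_k}{\m R_k\m e}\Big).
\end{align*}
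We have $\ip{\m f_k}{\m R_k\m e}\le\|\m f_k\|^2/(4\gamma_k)+\gamma_k\|\m R_k\m e\|^2$ and $\|\m R_k\m e\|^2\le2(\|\m e_i\|^2+\|\m e_j\|^2)$. So, for all arguments,
\begin{equation}\label{eq:Qpos}
Q_\gamma(\m e,\m f)\ge\textstyle\sum_k\|\m f_k\|^2/(4\gamma_k)\ge0.
\end{equation}

With $M_i=4\sum_{k\ni i}\gamma_k$, the projection \eqref{eq:estw} gives
\[
\ip{M_i(\m e_i^+-\m e_i)+\bm\psi_i+(\m R^\top\m f)_i}{\m e_i^+}\le0.
\]
Equation \eqref{eq:estf} can be written as
\begin{equation}\label{eq:df}
(\m f_k^+-\m f_k)/\gamma_k=\m R_k(2\m w^+-\m w)-\m b_k-\m n_k,
\end{equation}
where $\|\m n_k\|\le\rho$ and $\ip{\m n_k}{\m f_k^+}=\rho\|\m f_k^+\|$. Since $\|\m R_k\m w^*-\m b_k\|\le\rho$, it follows that
\[
\ip{(\m f_k^+-\m f_k)/\gamma_k-\m R_k(2\m e^+-\m e)}{\m f_k^+}\le0.
\]
The sum of these vertex and edge inequalities is exactly
\begin{align*}
&Q_\gamma(\m e^+,\m f^+)-Q_\gamma(\m e,\m f)\\
&\qquad+Q_\gamma(\m e^+-\m e,\m f^+-\m f)+\ip{\bm\psi}{\m e^+}\le0.
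\end{align*}
If $\gamma_k^+>\gamma_k$, then $\|\m f_k^+\|=6\gamma_k^+$. As $\|\m e^+\|_\infty\le2$, raising this gain changes $Q_\gamma(\m e^+,\m f^+)$ by at most
\[
(\gamma_k^+-\gamma_k)(16-18\gamma_k^+/\gamma_k)\le0.
\]
Therefore
\begin{equation}\label{eq:Qdec}
Q_{\gamma^+}(\m e^+,\m f^+)\le Q_\gamma(\m e,\m f)-\ip{\bm\psi}{\m e^+}.
\end{equation}
Initially $Q\le4m$, so summing \eqref{eq:Qdec} proves \eqref{eq:side}. It also gives $Q\le4m+2N\|\bm\psi\|_1$ throughout. Just after $\gamma_k$ increases, \eqref{eq:Qpos} gives $9\gamma_k\le Q$. Hence $\gamma_k\le m+N\|\bm\psi\|_1$ throughout.

By \eqref{eq:estg}, we always have $\|\m f_k\|\le6\gamma_k$. By \eqref{eq:estf},
\[
\|\m f_k^+\|\le\|\m f_k\|+\gamma_k\|\m R_k(2\m w^+-\m w-\m w^*)\|\le14\gamma_k.
\]
Thus $x=\gamma_k^+/\gamma_k$ lies in $[1,7/3]$, where $x-1\le2\ln x$. Moreover,
\[
\frac{\m f_k^+-\m f_k}{\gamma_k}
=\Big(\frac{\m f_k^+}{\gamma_k^+}-\frac{\m f_k}{\gamma_k}\Big)+(x-1)\frac{\m f_k^+}{\gamma_k^+}.
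\]
The left sides of \eqref{eq:df} therefore sum to a vector of norm at most $6+12\ln(m+N\|\bm\psi\|_1)$. The vectors $2\m w^+-\m w$ sum to $N\bar{\m w}$ plus the last iterate. Consequently,
\[
N\|\m R_k\bar{\m w}-\m b_k\|\le N\rho+8+12\ln(m+N\|\bm\psi\|_1),
\]
which implies \eqref{eq:fit}.
\end{IEEEproof}

By \eqref{eq:model} and \eqref{eq:data}, the lemma applies to each window with $\m w^*=\m d_I$. Different levels may produce very different estimates of the same disturbance. Inequality \eqref{eq:side} ties each of them to the true one, and this allows the single input \eqref{eq:v} to serve all levels.

\begin{lemma}\label{lem:cal}
Under the law \eqref{eq:law} with admissible $\m d,\bm\nu$, every window satisfies
\[
\Phi(\m a_I)\le e^{3L}/2,\qquad\|\m a_I\|_\infty\le\eta\triangleq\delta/(14L).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:filter}, $\|\m a_I\|_\infty\le2$ and $\|\m a_{I^+}-\m a_I\|_\infty\le4/\sigma$. We have $\|\nabla\phi\|\le\theta\phi$ and $\|\nabla^2\phi\|\le\theta^2\phi$. In particular, $\phi$ changes by a factor of at most $2$ over a distance $8/\sigma$.

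Fix an agent and a window $I$. Let $\m x^-,\m x,\m x^+,\m o$ be the agent's blocks of $\m a_{I^-}$, $\m a_I$, $\m a_{I^+}$ and $\m v_I+\hat{\m d}_I$. On the segment from $\m x$ to $\m x^+$, the gradient of $\phi$ differs from $\nabla\phi(\m x^-)$ by at most $16\theta^2\phi(\m x^-)/\sigma$. Also
\[
\sigma(\m x^+-\m x)=\m o-\m x^-+(\m x^--\m x).
\]
With $\omega=\theta\|\m x^-\|$ and $(64\theta^2+4\theta)/\sigma\le L$, we obtain
\begin{align*}
\sigma(\phi(\m x^+)-\phi(\m x))\le{}&\ip{\nabla\phi(\m x^-)}{\m o}\\
&-\omega\sinh\omega+L\cosh\omega.
\end{align*}
Now $\omega\sinh\omega\ge\omega\cosh\omega-1$, $(L+2-\omega)\cosh\omega\le e^{L+1}$ and $\phi(\m x)\le2\cosh\omega$. So the last two terms total at most $1+e^{L+1}-\phi(\m x)$. Summing over agents and using \eqref{eq:side} gives
\begin{equation}\label{eq:step}
\begin{split}
\sigma(\Phi(\m a_{I^+})-\Phi(\m a_I))\le{}&\ip{\bm\psi_I}{\m v_I+\m d_I}\\
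&-\Phi(\m a_I)+B,
\end{split}
\end{equation}
where $B=4m+n(1+e^{L+1})\le3(2e)^L$.

Let $V(t)=\sum_l\Phi(\m a_{I_l(t)})$. Let $t_0$ be a multiple of $2^L$ and $t_0\le t\le t_0+2^L$. Fewer than $2^{L+1}$ windows, of all levels, lie in $[t_0,t)$. Summing \eqref{eq:step} over them gives
\begin{equation}\label{eq:sum}
\sigma(V(t)-V(t_0))\le C(t)-\sum_I\Phi(\m a_I)+2^{L+1}B,
\end{equation}
where $C(t)=\sum_I\ip{\bm\psi_I}{\m v_I+\m d_I}$. On the other hand, \eqref{eq:v} and $\|\m d\|_\infty\le1$ give
\begin{equation}\label{eq:sign}
\sum_{t_0\le\tau<t}\ip{\bm\xi(\tau)}{\m v(\tau)+\m d(\tau)}\le0.
\end{equation}

If $t=t_0+2^L$, the left side of \eqref{eq:sign} equals $C(t)$, and $\sum_I\Phi(\m a_I)\ge V(t_0)$. Hence
\[
V(t)\le(1-1/\sigma)V(t_0)+2^{L+1}B/\sigma.
\]
Since $V(0)=(L+1)n$, we get $V\le2^{L+1}B$ at all multiples of $2^L$.

For other $t$, the left side of \eqref{eq:sign} differs from $C(t)$ by at most one unfinished window per level. Thus
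\[
C(t)\le2\textstyle\sum_l\|\bm\psi_{I_l(t)}\|_1\le4\theta V(t).
\]
Then \eqref{eq:sum} yields $(1-4\theta/\sigma)V(t)\le(1+1/\sigma)2^{L+1}B$. So, for all $t$,
\[
V(t)\le2^{L+2}B\le12(4e)^L\le e^{3L}/2.
\]
Finally, $e^\omega\le2\cosh\omega$ gives $\|\m a_I\|_\infty\le3L/\theta=\eta$.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
For admissible $\m d,\bm\nu$, both laws satisfy
\begin{equation}\label{eq:blockerr}
\|\m R(\m X_J-\m W_J)\|_\infty\le\sigma\kappa
\end{equation}
for every block $J$. Moreover, $\|\m u\|_\infty\le1+\delta$ under \eqref{eq:law}, and $\|\m u\|_\infty\le2L+2$ under the reduced law.
\end{lemma}
\begin{IEEEproof}
For both laws, $\|\bm\psi_I\|_1\le\theta e^{3L}/2$. So for a window of length $N$, we have $m+N\|\bm\psi_I\|_1\le4^Le^{3L}$. Then \eqref{eq:fit} gives
\[
N\|\m R(\hat{\m d}_I-\m d_I)\|_\infty\le4\bar\epsilon+8+53L\le\kappa.
\]
Summing over $\sigma$ windows proves \eqref{eq:blockerr}.

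By \eqref{eq:filter}, $\m v_I+\hat{\m d}_I=\sigma(\m a_{I^+}-\m a_I)+\m a_I$. Telescoping and Lemma~\ref{lem:cal} give $\|\m W_J\|_\infty\le3\eta|J|$ under \eqref{eq:law}. At most one block per level contributes to $\m c$ at a time, so $\|\m c\|_\infty\le3\eta(2L+1)\le\delta/2$. Under the reduced law, $\|\m W_J\|_\infty\le|J|$, so $\|\m c\|_\infty\le2L+1$. The speed bounds follow from $\|\m r\|_\infty\le\delta/2$ and the definition of $\m v$.
\end{IEEEproof}

\subsection{Stability analysis}
The errors \eqref{eq:blockerr} do not accumulate below the top level. To state this, let $\m E_q=\m X_{J_q}-\m W_{J_q}$, with $\m E_q=\m0$ for $q<0$, and put
\[
\m x_q=\m p(0)+\sum_{q'\le q-3}\m E_{q'}+\sum_{\tau<qT}\m r(\tau).
\]

\begin{lemma}\label{lem:tree}
For both laws, admissible $\m d,\bm\nu$ and $t\in J_q$,
\[
\Big\|\m R\Big(\m p(t)-\m x_q-\sum_{qT\le\tau<t}\m r(\tau)\Big)\Big\|_\infty\le\Delta.
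\]
\end{lemma}
\begin{IEEEproof}
Let $\chi_J\in[0,1]$ be the fraction of the correction \eqref{eq:c} executed before time $t$. Let $\hat J$ be the block of which $J$ is a half, and set $\chi_{\hat J}=0$ when $J$ has level $L$. Regrouping \eqref{eq:c} gives
\[
\sum_{\tau<t}\m c(\tau)=-\sum_J(\chi_J-\chi_{\hat J})\m W_J.
\]
Since $\m X_J=\m X_{J'}+\m X_{J''}$, we also have $\sum_J(\chi_J-\chi_{\hat J})\m X_J=\sum_{|J|=\sigma}\chi_J\m X_J$. Therefore
\begin{align*}
\sum_{\tau<t}(\m v+\m d+\m c)={}&\Big[\sum_{\tau<t}(\m v+\m d)-\sum_{|J|=\sigma}\chi_J\m X_J\Big]\\
&+\sum_J(\chi_J-\chi_{\hat J})(\m X_J-\m W_J).
\end{align*}
The bracket involves only the last $3\sigma$ periods, with weights in $[0,1]$. Its image under $\m R$ has norm at most $12\sigma$.

Below level $L$, $\chi_J\ne\chi_{\hat J}$ requires $t_J+|J|<t<t_J+5|J|$. This holds for at most four blocks per level. Level $L$ contributes $\sum_{q'\le q-3}\m E_{q'}$ and a fraction of $\m E_{q-2}$. By \eqref{eq:blockerr}, the norm in the lemma is at most $12\sigma+(4L+1)\sigma\kappa\le\Delta$.
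\end{IEEEproof}

We can now state the main result in the original units.

\begin{theorem}[Ultimate bound for every $U>\beta$]\label{thm:main}
Let $\mc G$ be connected, $\|\m A_k\|\le1$, and let $\Gamma$ satisfy \eqref{eq:Gamma}. Put
\[
\Lambda=50L\sigma(4\epsilon+60L\beta h).
\]
\begin{itemize}
\item[i.] For every $U>\beta$, the law \eqref{eq:law} solves Problem~\ref{pr:1}, with $\Lambda=O(\delta^{-2}L^4(\epsilon+L\beta h))$.
\item[ii.] If $U\ge(2L+2)\beta$, the reduced law solves Problem~\ref{pr:1}, with $\Lambda=O(L(\epsilon+L\beta h))$.
\end{itemize}
The implied constants are absolute. In both cases, if $\|\m R\m p(0)\|_\infty\le\Lambda/2$, then $\|\m R\m p(t)\|_\infty\le\Lambda$ for all $t\ge0$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:block} gives the speed limit. In normalized units, $\Lambda=10\Delta$. Let $Z_q=\|\m R\m x_q\|_\infty$. Lemma~\ref{lem:tree} and $\bar\epsilon\le\Delta$ give $\|\m y(qT)-\m R\m x_q\|_\infty\le2\Delta$, so
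\[
\Gamma Z_q\le G\le\Gamma(Z_q+4\Delta).
\]
By \eqref{eq:Gamma}, some $\m w^*$ with $\|\m w^*\|_\infty\le1$ satisfies $G\m R\m w^*=\m R\m x_q$. Apply Lemma~\ref{lem:est} to the estimator of the slow feedback. Since $8+12\ln m\le\kappa$ and $T\ge16\kappa\Gamma$,
\begin{equation}\label{eq:slow}
\|\m R(\m x_q-G\bar{\m w})\|_\infty\le4\Delta+\frac{4\kappa G}{T}\le5\Delta+\frac{Z_q}{4}.
\end{equation}
With $\alpha=\min\{1,\delta T/(4G)\}$, we have $\m x_{q+1}=\m x_q-\alpha G\bar{\m w}+\m E_{q-2}$. Hence
\begin{equation}\label{eq:rec}
Z_{q+1}\le Z_q-\alpha(3Z_q/4-5\Delta)+\Delta.
\end{equation}

By \eqref{eq:L}, $\delta T/4\ge40\Gamma\Delta$. If $\alpha<1$, then $Z_q>36\Delta$ and $\alpha\ge40\Delta/(Z_q+4\Delta)$, so \eqref{eq:rec} gives $Z_{q+1}\le Z_q-21\Delta$. If $\alpha=1$, it gives $Z_{q+1}\le Z_q/4+6\Delta$. Thus $Z_q\le9\Delta$ after finitely many epochs, and this inequality persists. It holds from $q=0$ if $\|\m R\m p(0)\|_\infty\le\Lambda/2$.

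During $J_q$, the vector $\m x_q+\sum_{qT\le\tau<t}\m r(\tau)$ lies on the segment from $\m x_q$ to $\m x_q-G\bar{\m w}$. If $Z_q\le9\Delta$, then by \eqref{eq:slow} its image under $\m R$ has norm at most $9\Delta$. Lemma~\ref{lem:tree} then gives $\|\m R\m p(t)\|_\infty\le10\Delta$.
\end{IEEEproof}

The same law is nearly optimal for other measures of the shape error, local or global.

\begin{corollary}[Comparison with unrestricted controllers]\label{cor:opt}
Let $\mc N$ be a seminorm that vanishes on $\ker\m R$, and let $\Gamma_{\mc N}=\max\{\mc N(\m x):\|\m R\m x\|_\infty\le1\}$. Under \eqref{eq:law}, $\limsup_t\mc N(\m p(t))\le\Lambda\Gamma_{\mc N}$ for all admissible $\m d,\bm\nu$. For every controller, even centralized and with unlimited speed, some initial state and admissible $\m d,\bm\nu$ give $\limsup_t\mc N(\m p(t))\ge\epsilon\Gamma_{\mc N}$.
\end{corollary}
\begin{IEEEproof}
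The first claim follows from Theorem~\ref{thm:main}. For the second, let $\m x$ attain the maximum. Take $\m d=\m0$, the initial states $\pm\epsilon\m x$, and the constant noises $\mp\epsilon\m R\m x$. The two runs have the same measurements and inputs, so they always differ by $2\epsilon\m x$. The triangle inequality gives the claim for one of them.
\end{IEEEproof}

\begin{remark}
For $\beta h=\epsilon$ and fixed $U/\beta$, the ratio of the two bounds is $O(\log^5(n\Gamma))$. The constants in Theorem~\ref{thm:main}(i) are very large. The theorem establishes an achievable order of growth, and its parameters are not proposed as a practical tuning.
\end{remark}

\section{Adaptive formation control with bearing measurements}\label{sec:4}
We turn to Problem~\ref{pr:2} for an infinitesimally bearing rigid target. Near the target, a bearing reveals the transverse offset only after division by the unknown scale. Because Theorem~\ref{thm:main} tolerates any disturbance bound below $U$, this unknown factor can be absorbed into the disturbance.

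\subsection{Proposed control law}
Let $D$ and $D_0$ be the largest and smallest distances between two target points, with $D$ attained by agents $i_1,i_2$. Define the scale functional
\[
s(\m x)=\ip{\m p_{i_2}^*-\m p_{i_1}^*}{\m x_{i_2}-\m x_{i_1}}/D^2.
\]
Then $s(\m p^*)=1$ and $|s(\m x)|\le2\|\m x\|_\infty/D$. Each edge measures a unit vector $\tilde{\m g}_k$ with $\|\tilde{\m g}_k-\m g_k\|\le\epsilon/(2\|\m z_k^*\|)$, and forms
\[
\m y_k=\|\m z_k^*\|\,\m P_k\tilde{\m g}_k.
\]
Let $\m u^0$ be the output of the law \eqref{eq:law} driven by these signals, with $\m u^0$ in place of $\m u$ in \eqref{eq:data}. The scale is handled in one of two ways.

\emph{Case A (bearings only).} Here $\m A_k=\m P_k$. We assume that, for a known $S$,
\begin{equation}\label{eq:drift}
2\le s(\m p(0))+h\sum_{\tau<t}s(\m d(\tau))\le S-1\quad\text{for all }t.
\end{equation}
This condition plays the role of the assumption on the scaling disturbance in \cite{Trinh}. Any known compact interval in $(0,\infty)$ can be put in this form by rescaling $\m p^*$. We design $\m u^0$ for the disturbance bound
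\[
\beta'=U-(U-\beta)/(2S)
\]
in place of $\beta$, and apply
\begin{equation}\label{eq:bo}
\m u_i(t)=\m u_i^0(t)-s(\m u^0(t-n))\,(\m p_i^*-\m p_{i_1}^*),
\end{equation}
where $\m u^0=\m0$ at negative times. The delay allows the inputs of $i_1$ and $i_2$ to be relayed along spanning trees. The added term lies in $\ker\m R$.

\emph{Case B (one range).} Edge $1$ also measures its length, obtaining $\tilde\ell$ with error at most $\epsilon/4$. For this edge we use $\m A_1=\m I_d$ and $\m y_1=\tilde\ell\tilde{\m g}_1-\m z_1^*$. Then $\ker\m R$ consists of the translations, and $\Gamma$ refers to this modified matrix. We apply $\m u=\m u^0$, and \eqref{eq:drift} is not assumed.

\subsection{Stability analysis}
\begin{theorem}[Bearing accuracy and collision avoidance]\label{thm:bearing}
In either case, let $\Lambda$ be the bound of Theorem~\ref{thm:main}(i) for the law $\m u^0$. Suppose that $\|\m R(\m p(0)-\m p^*)\|_\infty\le\Lambda/2$, that $2nUh\le D$, and that
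\begin{equation}\label{eq:small}
\mu\triangleq\frac{4\Gamma\Lambda}{D_0}\le\min\Big\{\frac{\epsilon}{4\Lambda},\frac{U-\beta}{3U}\Big\}.
\end{equation}
Then no two agents ever collide, and
\[
\|\m g_k(t)-\m g_k^*\|\le3\Lambda/\|\m z_k^*\|\quad\text{for all }k,t.
\]
The speeds are at most $3U$ in Case A and at most $U$ in Case B.
\end{theorem}
\begin{IEEEproof}
Let $\m x=\m p/s(\m p)$ in Case A and $\m x=\m p$ in Case B. We show by induction that, modulo $\ker\m R$, the vector $\m x-\m p^*$ follows \eqref{eq:model} with input $\m u^0$, and with a disturbance and a noise within the design bounds. In Case A we also show that $1\le s(\m p)\le S$.

Suppose that this holds for the states up to time $t$ and for the disturbances and noises before $t$. The law is causal, so we may extend those sequences by zero and apply Theorem~\ref{thm:main}. This gives $\|\m R(\m x(t)-\m p^*)\|_\infty\le\Lambda$.

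Up to a translation, $\m x(t)=\alpha\m p^*+\m e$ with $\|\m e\|_\infty\le\Gamma\Lambda$. In Case B, $\alpha=1$. In Case A, $s(\m x)=1$ gives $|\alpha-1|\le2\Gamma\Lambda/D$. So all pairs $i\ne j$ satisfy
\begin{equation}\label{eq:pair}
\|(\m x_j-\m x_i)-(\m p_j^*-\m p_i^*)\|\le\mu\|\m p_j^*-\m p_i^*\|,
\end{equation}
where $\mu\le1/3$. For an edge $k=(i,j)$ with $\m A_k=\m P_k$, we have $\m P_k\m g_k=\m R_k(\m x-\m p^*)/\|\m x_j-\m x_i\|$. Hence
\[
\|\m y_k-\m R_k(\m x-\m p^*)\|\le\epsilon/2+2\mu\Lambda\le\epsilon.
\]
For edge $1$ in Case B, the error is at most $\epsilon/4+(1+\mu)\epsilon/2\le\epsilon$. The noise at time $t$ is therefore admissible, and so $\|\m u^0(t)\|_\infty\le U$. This completes the step in Case B.

In Case A, write $s=s(\m p(t))$ and $s^+=s(\m p(t+1))$. By \eqref{eq:bo}, $s^+$ differs from the expression in \eqref{eq:drift} at time $t+1$ only by the last $n$ terms $h\,s(\m u^0(\tau))$. These total at most $2nUh/D\le1$ in absolute value, so $1\le s^+\le S$. Also $|s^+-s|\le6Uh/D$. Since
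\[
\m x(t+1)=\big(s\,\m x(t)+h(\m u+\m d)\big)/s^+,
\]
we have $\m x(t+1)=\m x(t)+h(\m u^0+\m d')$ modulo $\ker\m R$, where
\[
\m d'=\frac{\m d}{s^+}-\Big(1-\frac1{s^+}\Big)\m u^0+\frac{s-s^+}{hs^+}\m e.
\]
By \eqref{eq:small},
\[
\|\m d'\|_\infty\le U-\frac{U-\beta-3U\mu/2}{s^+}\le\beta'.
\]
This completes the induction. The added term in \eqref{eq:bo} has norm at most $2U$.

By \eqref{eq:pair}, $\m g_k$ makes an acute angle with $\m g_k^*$, so
\[
\|\m g_k-\m g_k^*\|\le\sqrt2\,\|\m P_k\m g_k\|\le3\Lambda/\|\m z_k^*\|.
\]
At sampling instants, all distances are at least $2D_0/3$. Within a period, a distance changes by at most $8Uh\le16\beta'h$ in Case A and, by Lemma~\ref{lem:block}, at most $6\beta h$ in Case B. In each case this is less than $\Lambda\le D_0/12$, so no collision occurs.
\end{IEEEproof}

\begin{remark}
Scaling $\epsilon$ and $h$ by a common factor leaves $\Lambda/\epsilon$ unchanged. The conditions $2nUh\le D$ and \eqref{eq:small} therefore hold once both are small enough, with a threshold that depends on the framework. Theorem~\ref{thm:bearing} concerns maintaining a formation, and does not cover acquisition from arbitrary initial states.
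\end{remark}

\section{An example and lower bounds}\label{sec:5}
Consider the planar strip with target points $(j,0)$ and $(j,1)$, $j=0,\dots,M$, where $M$ is odd. Join horizontally and vertically adjacent points, and join $(j,0)$ to $(j+1,1)$. Then $n=2(M+1)$ and all degrees are at most four. We use the bearing weights $\m A_k=\m P_k$.

Suppose that $\|\m R\m x\|_\infty\le1$. Subtract a translation and a multiple of $\m p^*$ so that $\m x_{(0,0)}$ and the vertical component of $\m x_{(0,1)}$ vanish. The horizontal edges bound all vertical components by $M$. The diagonal and vertical edges then bound all horizontal components by $M(2M+3)+1$. So the strip is infinitesimally bearing rigid, and $\Gamma=n^2$ is valid.

\begin{theorem}[Limits on accuracy]\label{thm:lower}
On the strip, let $\beta<U$ and $4Uh\le\epsilon$. Suppose that a controller, possibly centralized, keeps $\|\m u(t)\|_\infty\le U$ and $\|\m R\m p(t)\|_\infty\le\Lambda_0$ for all $t$ and all admissible $\m d,\bm\nu$, starting from $\m p(0)=\m p^*$.
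\begin{itemize}
\item[i.] In all cases, $\Lambda_0\ge\frac\epsilon2\lfloor\log_KM\rfloor$, where $K=\lceil8U/\beta\rceil$.
\item[ii.] If the controller is linear and time-invariant, of any order and initially at rest, then
\[
\Lambda_0\ge\frac{\beta\epsilon}{16U}\Big((n/4)^{\beta/(32U)}-2\Big).
\]
\item[iii.] If $\m u=-\sum_k\m R_k^\top F_k(\m y_k)$ for fixed functions $F_k$ with $F_k(\m0)=\m0$, then
\[
\Lambda_0\ge\epsilon\Big(\frac{n\beta}{12U}-1\Big).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See the Appendix. Part i adapts the argument of \cite{FL,LLW}.
\end{IEEEproof}

Take $h=\epsilon/(4U)$ and fix $U/\beta>1$. The law \eqref{eq:law} achieves the error $O(\epsilon\log^5n)$, and no controller does better than $\Omega(\epsilon\log n)$. Linear time-invariant controllers incur $\epsilon n^{\Omega(1)}$. Memoryless edge-force laws incur $\Omega(\epsilon n)$; this class includes the sliding-mode and smooth displacement-based laws of \cite{Trinh} with frozen gains.

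If instead $U/\beta$ is a sufficiently large constant multiple of $\log n$, the reduced law achieves $O(\epsilon\log n)$. By part i, this is optimal up to a factor $O(\log\log n)$.

\section{Conclusions}\label{sec:6}
With a common clock and communication between neighbors, any fixed speed margin over the disturbance suffices to keep all transverse offsets of a leaderless formation within a polylogarithmic multiple of the sensing and sampling resolution. The size and the conditioning of the framework enter only through logarithms. The result holds for all matrix-weighted edge constraints, and it transfers locally to bearing measurements. We have not determined the best exponent of the logarithm at a fixed speed ratio. Whether comparable accuracy is possible without communication also remains open.

\begin{thebibliography}{99}
\bibitem{Oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, 2015.
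\bibitem{ZZ} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, 2016.
\bibitem{Bae} Y.-B. Bae, S.-H. Kwon, Y.-H. Lim, and H.-S. Ahn, ``Distributed bearing-based formation control and network localization with exogenous disturbances,'' \emph{Int. J. Robust Nonlinear Control}, vol.~32, 2022.
\bibitem{Song} Z. Song, L. Liu, and G. Feng, ``Bearing-only formation tracking control for Euler--Lagrange multi-agent systems without inter-agent communication,'' arXiv:2609.29049, 2026.
\bibitem{Trinh} M. H. Trinh, C. Nguyen, Q. V. Tran, and T. V. Pham, ``Adaptive stabilization of a leaderless bearing-constrained formation with disturbances,'' arXiv:2609.06355, 2026.
\bibitem{Mou} S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, ``Undirected rigid formations are problematic,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.
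\bibitem{Geo} ``A geometric theory of inconsistent measurements in distributed formation control,'' arXiv:2612.32482, 2026.
\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, 2012.
\bibitem{JO} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036, 2015.
\bibitem{FL} R. Fan and N. Lynch, ``Gradient clock synchronization,'' in \emph{Proc. ACM PODC}, 2004.
\bibitem{LLW} C. Lenzen, T. Locher, and R. Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{J. ACM}, vol.~57, no.~2, 2010.
\bibitem{Lenzen} C. Lenzen, ``Gradient clock synchronization with practically constant local skew,'' arXiv:2511.01420, 2025.
\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
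\bibitem{PC} T. Pock and A. Chambolle, ``Diagonal preconditioning for first order primal-dual algorithms in convex optimization,'' in \emph{Proc. ICCV}, 2011.
\bibitem{HY} B. He and X. Yuan, ``Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective,'' \emph{SIAM J. Imaging Sci.}, vol.~5, no.~1, 2012.
\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.
\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{DGS} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.
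\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{CSS} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~3, 2011.
\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:lower}]
Let $\pi_j(\m x)$ be the vertical component of $\m x_{(j,0)}$. The \emph{slope} of a segment $[j,j+N]$ is $(\pi_{j+N}(\m p)-\pi_j(\m p))/N$. The horizontal edges show that its absolute value is at most $\|\m R\m p\|_\infty$.

The \emph{ramp} $\bm\zeta$ of this segment assigns to both agents in column $j'$ the upward vector of length $\min\{1,\max\{0,(j'-j)/N\}\}$. It satisfies
\[
\|\bm\zeta\|_\infty=1,\quad\|\m R\bm\zeta\|_\infty\le1/N,\quad\pi_{j+N}(\bm\zeta)-\pi_j(\bm\zeta)=1.
\]

\emph{Part i.} Suppose that at some time a segment of length $KN$ has slope at least $x$. Let
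\[
\tau=\lceil\epsilon N/(\beta h)\rceil\le2\epsilon N/(\beta h).
\]
Continue for $\tau$ periods without disturbance or noise. The slope falls by at most $2Uh\tau/(KN)\le\epsilon/2$. So one of the $K$ consecutive subsegments of length $N$ ends with slope at least $x-\epsilon/2$. Let $\bm\zeta$ be its ramp.

Replay these periods with the disturbance $\epsilon N\bm\zeta/(h\tau)$ and, at step $t'=0,\dots,\tau-1$, the noise $-(t'/\tau)\epsilon N\m R\bm\zeta$. Both are admissible. The measurements and inputs are unchanged, and the subsegment now ends with slope at least $x+\epsilon/2$. Start from the segment $[0,K^r]$, with $r=\lfloor\log_KM\rfloor$, whose slope is zero. After $r$ rounds, one edge has slope at least $r\epsilon/2$.

\emph{Part ii.} Since $\m R\m p^*=\m0$, the closed-loop map from $(\m d,\bm\nu)$ to $\m u$ is linear and time-invariant. Let $H_t^j$ be its impulse response from $\m d(0)$ to $\pi_j(\m u(t))$, with the norm dual to $\|\cdot\|_\infty$. The speed limit implies
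\begin{equation}\label{eq:mass}
\textstyle\sum_{t\ge0}\|H_t^j\|\le U/\beta\quad\text{for every }j.
\end{equation}
Fix $N\le n/4$ and a segment $[j,j+N]$ with ramp $\bm\zeta$. Apply the constant disturbance $\beta\bm\zeta$ without noise, and put
\[
t_1=\frac{\epsilon N}{8Uh},\qquad t_2=\frac{2N\Lambda_0}{\beta h}.
\]
The inputs up to time $t$ equal those produced by zero disturbance and the noise $\beta ht'\m R\bm\zeta$, $t'\le t$. By linearity, $\|\m u(t)\|_\infty\le U\beta ht/(\epsilon N)$. This is at most $\beta/8$ for $t\le t_1$.

The slope at time $\lceil t_2\rceil$ is at most $\Lambda_0$. Hence, for some $t<t_2$,
\[
\pi_{j+N}(\m u(t))-\pi_j(\m u(t))\le-\beta/2.
\]
So $|\pi_{j'}(\m u(t))|\ge\beta/4$ for some $j'\in\{j,j+N\}$, and necessarily $t>t_1$. Subtracting the step response at $\lfloor t_1\rfloor$ gives
\[
\textstyle\sum_{t_1<\tau\le t_2}\|H_\tau^{j'}\|\ge1/8.
\]
There are at least $(M+1)/2$ segments of length $N$, and each column is an endpoint of at most two. Therefore
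\[
\sum_{j=0}^M\ \sum_{t_1<\tau\le t_2}\|H_\tau^j\|\ge\frac{M+1}{32}.
\]
Let $K'=\lceil16U\Lambda_0/(\beta\epsilon)\rceil+1$, and let $N$ run through the powers of $K'$ not exceeding $n/4$. The intervals $(t_1,t_2]$ are disjoint, and there are more than $\log_{K'}(n/4)$ of them. By \eqref{eq:mass}, $\log_{K'}(n/4)\le32U/\beta$, which gives the claim.

\emph{Part iii.} Only the transverse component of $F_k$ affects $\m u$. We use only transverse noise, so $F_k$ and $q_k(t)=\m R_k\m p(t)$ may be treated as scalars. Consider the noiseless run with a constant disturbance of size $\beta$, upward on the right half of the strip and downward on the left half.

Changing only $\bm\nu_k(t)$ changes the input of an endpoint of $k$ at time $t$ by the change in $F_k$. By the speed limit, $F_k$ varies by at most $2U$ on $[q_k(t)-\epsilon,q_k(t)+\epsilon]$. Also $q_k(0)=0$ and $|q_k(t+1)-q_k(t)|\le4Uh\le\epsilon$.

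Divide the interval between $0$ and $q_k(t)$ into at most $\Lambda_0/\epsilon+1$ pieces of length at most $\epsilon$. The midpoint of each piece is within $\epsilon/2$ of a visited value of $q_k$. Hence
\[
|F_k(q_k(t))|\le\bar F\triangleq2U(\Lambda_0/\epsilon+1).
\]
Let $Y$ be the sum of the vertical coordinates on the right half minus that on the left half. This functional vanishes on $\ker\m R$, so $|Y|\le n\Gamma\Lambda_0$ by \eqref{eq:Gamma}. Forces within a half cancel, and only three edges join the halves. Thus $Y$ increases by at least $h(n\beta-6\bar F)$ per period. Boundedness requires $6\bar F\ge n\beta$, which is the claim. \hfill$\blacksquare$

\end{document}
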